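# Estimating the Symmetry Partition of a Boolean Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two arguments of a Boolean function are *twins* if exchanging them never changes its value; the classes of twins form its *symmetry partition*. We ask how many adaptive queries are needed to estimate this partition. The output must be a partition of the $n$ arguments that separates no twins, and within whose classes the function can be made symmetric by altering less than a fraction $\varepsilon$ of its values. If the first condition must always hold and the second with probability $2/3$, the answer is $\Theta(n^2+n/\varepsilon)$. If the two need only hold together with probability $2/3$, the answer is $n/\varepsilon$ up to a factor polylogarithmic in $n$. The lower bounds assume $2^{-n/3}\le\varepsilon\le1/16$. As an application, for $2\le k\le n/2$ and fixed $\varepsilon\le 1/32$, testing with two-sided error whether a function has at most $k$ classes of twins takes $n$ queries, again up to a polylogarithmic factor.

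## 1. Introduction

Imagine that a function $f:\{0,1\}^n\to\{0,1\}$, available only through queries, has just failed a test for symmetry. It may still be symmetric within certain groups of its arguments, and we would like to find these groups.

Write $[n]=\{1,\ldots,n\}$, and let $x^{uv}$ be the point $x$ with coordinates $u$ and $v$ exchanged. The arguments $u$ and $v$ are *twins* if $f(x^{uv})=f(x)$ for every $x$. This is an equivalence relation, and its classes form the *symmetry partition* $\Pi(f)$. Two points $x,x^{uv}$ at which $f$ differs are a *witness* for the pair $\{u,v\}$.

One altered value can change $\Pi(f)$, so we must settle for an approximation. A suitable notion is the *attribute estimation* of Majewski and Pippenger [M]. They tested symmetry with $O((1/\varepsilon)\log(1/\delta))$ queries, and estimated the set of arguments on which $f$ depends with $O((n/\varepsilon)\log(n/\delta))$ queries. Our question is what it costs to estimate symmetry itself.

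Let $\Delta(f,g)$ be the fraction of points at which $f$ and $g$ differ, and measure the distance to a set of functions by its nearest member. For a partition $P$ of $[n]$, let $G_P$ be the group of permutations that preserve each class, and let $\mathcal S_P$ be the set of functions invariant under $G_P$. Call $P$ *safe* if it separates no twins of $f$, and *accurate* if $\Delta(f,\mathcal S_P)<\varepsilon$.

- A *one-sided estimate* is a randomized adaptive algorithm whose output is always safe, and is accurate with probability at least $1-\delta$.
- A *two-sided estimate* is one whose output is both safe and accurate with probability at least $2/3$.

The first is the notion of [M], in the form used there for dependence, with partitions ordered by refinement. (Demanding a nearby function whose symmetry partition is exactly $P$ would change the distance by at most $n^2/2^n$. To see this, number the classes and redefine a member of $\mathcal S_P$ on points of weight one and two, so that it recognizes the elements of the first class and the pairs from consecutive classes.)

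Symmetry presents a difficulty that dependence does not. One witness proves that $f$ depends on an argument, but a class can be divided safely only when *every* pair across the division has been ruled out. Some of these pairs may have exponentially few witnesses. Nor may we simply keep together all pairs that are nearly twins, since a chain of such pairs can join arguments that are quite unlike.

In Section 2 we give a one-sided estimate with $O(n^2+(n+\log(1/\delta))/\varepsilon)$ queries. Apart from sampling, it spends a constant number of queries per pair on average.

Sections 3 and 4 contain the main result, a two-sided estimate with $(n/\varepsilon)(\log n)^{O(1)}$ queries. For fixed $\varepsilon$ this is far less than one query per pair, although nothing is assumed about $f$. We count only queries, not running time, and the exponent of the logarithm is large.

Section 5 shows that, for $2^{-n/3}\le\varepsilon\le1/16$, the first estimate (with $\delta=1/3$) is optimal up to a constant factor and the second up to the logarithmic factors. In Section 6 we use the estimates to test whether $f$ has at most $k$ classes of twins. The case $k=1$ is symmetry, whose cost is independent of $n$. For $2\le k\le n/2$ and small fixed $\varepsilon$, the cost with two-sided error is nearly linear in $n$.

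After [M], the closest work is that of Blais, Weinstein and Yoshida [B2] and of Chakraborty, Fischer, García-Soriano and Matsliah [C], on functions that are symmetric in all but a few arguments. In [B2], symmetry in all but $k<n/10$ arguments is tested with $O((k/\varepsilon)\log(k/\varepsilon))$ queries. That test concerns a single large class and does not identify its members. The general reduction from testing to learning [G] applies to functions with $k$ classes, but its cost grows exponentially with $k$. Twins have also been studied in logic synthesis, where a decision diagram or circuit for $f$ is given; see Kettle and King [K4], and Zhang, Mishchenko, Brayton and Chrzanowska-Jeske [Z], who eliminate candidate pairs by simulation and satisfiability. We know of no earlier bounds on the query complexity of estimating $\Pi(f)$.

Several of our tools are borrowed. Section 3 combines decomposition along sparse cuts [K2] with multiplicative reweighting [A]. Section 4 uses region growing [L], and Section 6 uses the communication method of Blais, Brody and Matulef [B1].

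## 2. Estimating with One-Sided Error

Both estimates maintain a graph $H$ on $[n]$ whose edges are the pairs not yet ruled out. Initially $H$ is complete. Throughout Sections 2 to 4, $P$ denotes the current partition of $H$ into connected components. Deleting edges refines $P$, so $\Delta(f,\mathcal S_P)$ never decreases. The first assertion of the following lemma is essentially Lemma 3 of [B2].

*Lemma 2.1:* If $x\in\{0,1\}^n$ and $\pi\in G_P$ are uniform and independent, then $\Pr[f(x)\ne f(\pi x)]\ge\Delta(f,\mathcal S_P)$. Every $\pi\in G_P$ is a product of at most $n^2$ transpositions along edges of $H$.

*Proof:* On an orbit of $G_P$ where $f$ has mean $\rho$, the probability of disagreement is $2\rho(1-\rho)\ge\min(\rho,1-\rho)$. The right side is the fraction of values that must be changed to make $f$ constant on the orbit. For the second assertion, take a spanning forest, bring the required entry to a leaf by fewer than $n$ exchanges, remove the leaf, and continue. ∎

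If $f(x)\ne f(\pi x)$, binary search along such a product finds a witness for an edge. The next procedure reuses that witness until a component breaks.

*Cut Search:*

(0) Given $x$ and $\pi\in G_P$ with $f(x)\ne f(\pi x)$, find a witness for an edge $e$ of $H$ by binary search.

(1) Delete $e$. If its ends are now in different components, stop.

(2) Otherwise let $t_e$ be the distance between its ends. Write their transposition as a product of $2t_e-1$ transpositions along a shortest path. By binary search between the two points of the current witness, find a witness for an edge of this path.

(3) Call this edge $e$ and return to step (1).

*Lemma 2.2:* Any sequence of cut searches makes $O(n^2)$ queries in all.

*Proof:* Each search creates a new component, so there are fewer than $n$ searches, and step (0) costs $O(n\log n)$ in total. Step (2) costs at most $\lceil\log_2(2t_e-1)\rceil$ queries and is performed at most once for each edge. The edges with $t_e\le3$ therefore cost $O(n^2)$.

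The edges with $t_e\ge4$ contain no cycle of length four, because the first edge deleted from such a cycle would have $t_e\le3$. A graph without such cycles has $O(n^{3/2})$ edges [K5], so these edges cost $O(n^{3/2}\log n)$. ∎

*One-Sided Estimate:*

(0) Let $H$ be complete and put $K=\lceil(2n+8\ln(1/\delta))/\varepsilon\rceil$.

(1) Repeat $K$ times: draw uniform $x$ and $\pi\in G_P$, query $f(x)$ and $f(\pi x)$, and perform a cut search if they differ.

(2) Output $P$.

Every deleted edge has a witness, so the output is safe. If the output is inaccurate, then $P$ was inaccurate throughout. Each repetition then led to a cut search with conditional probability at least $\varepsilon$, and yet fewer than $n\le K\varepsilon/2$ did so. By Chernoff's bound this has probability at most $e^{-K\varepsilon/8}\le\delta$. Together with Lemma 2.2, this proves our first result.

*Theorem 2.3:* For $0<\varepsilon,\delta<1$, the symmetry partition has a one-sided estimate that makes $O(n^2+(n+\log(1/\delta))/\varepsilon)$ queries.

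## 3. Maintaining Expanders

To do better we must delete many edges per query, and we need a measure of progress whose total is nearly linear in $n$. This section constructs one; it involves no queries. Here and in Section 4 we take $n$ sufficiently large and put
$$\ell=\lceil\log_2n\rceil,\qquad D=\ell^{30},\qquad\psi=\ell^{-6}.$$

Along with $H$ we keep $\ell$ partitions of $[n]$, called *layers*. Their parts are called *blocks*. Initially each layer has a single block. An edge $e$ of $H$ whose ends are separated by exactly $s$ layers has *weight*
$$w_e=2^{s-\ell}/D\le1/D.$$
The edge is *heavy* if $s=\ell$. Thus a heavy edge has weight $1/D$, and every other edge lies within a block of some layer. Let $w(S)$ be the total weight of the edges of $H$ inside $S$, and $w(S,T)$ that of the edges between disjoint sets $S$ and $T$.

*Rebalancing:* As long as some layer has a block $B$ with a subset $S$ satisfying
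$$1\le|S|\le|B|/2\qquad\text{and}\qquad w(S,B\setminus S)<|S|+\frac{w(S)}{2\ell^2},$$
replace $B$ in that layer by $S$ and $B\setminus S$. This doubles the weights of the edges between them.

*Lemma 3.1:* In any sequence of deletions and rebalancings, the deleted edges have total weight at most $3n\ell^2$, each being weighed when it is deleted.

*Proof:* For a vertex or edge $a$, let $h(a)$ be the sum of $\log_2|B|$ over the blocks $B$, in all layers, that contain $a$. Then $0\le h(a)\le\ell^2$. Consider
$$\Psi=\sum_{e\in H}w_e\left(1+\frac{h(e)}{\ell^2}\right)+2\sum_{v\in[n]}h(v).$$
Initially $\Psi\le n+2n\ell^2\le3n\ell^2$. Deleting $e$ reduces $\Psi$ by at least $w_e$.

When $S$ is split from $B$, the terms of the crossing edges at most double. They therefore add at most $2w(S,B\setminus S)<2|S|+w(S)/\ell^2$. Meanwhile $h$ falls by at least $1$ on every vertex and edge within $S$, which subtracts at least $2|S|+w(S)/\ell^2$. No other term increases. So rebalancing does not increase $\Psi$, and $\Psi$ is never negative. ∎

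Suppose that rebalancing has just ended. Call a block $B$ *large* if $|B|\ge2$. For $v$ in a large block $B$ put $d_v=w(\{v\},B\setminus\{v\})$, and for $S\subseteq B$ put $\operatorname{vol}S=\sum_{v\in S}d_v$. Since $\{v\}$ cannot be split off, we have $d_v\ge1$, and hence $|B|>D$. Say that $Z\subseteq B$ *expands* if
$$w(S,Z\setminus S)\ge\psi\min\bigl(\operatorname{vol}S,\operatorname{vol}(Z\setminus S)\bigr)\qquad\text{for all }S\subseteq Z.$$

We need two standard inequalities.

- *Cheeger's inequality* [S]. If every cut of a weighted graph has weight at least $\phi$ times the smaller of the volumes of its sides, then the second largest eigenvalue of the matrix $(w_{uv}/\sqrt{d_ud_v})$ is at most $1-\phi^2/2$.
- *The matrix Chernoff bound* [T, Theorem 1.1]. Consider a sum of independent positive semidefinite matrices of order at most $n$, each of norm at most $R$. If the expectation of the sum has norm at most $\nu$, and $0<\theta\le1$, then the sum has norm exceeding $(1+\theta)\nu$ with probability at most $n\exp(-\theta^2\nu/(3R))$.

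*Lemma 3.2:* Let $B$ be a large block after rebalancing, and let $Z$ be uniform among the subsets of $B$ of a given size $s\ge|B|/(3\ell)$. Then $Z$ expands, except with probability at most $e^{-\ell^5}$.

*Proof:* For $S\subseteq B$ with $|S|\le|B|/2$, the failure of the splitting condition gives
$$\operatorname{vol}S=2w(S)+w(S,B\setminus S)\le5\ell^2\,w(S,B\setminus S).$$
Let $M=(w_{uv}/\sqrt{d_ud_v})_{u,v\in B}$, with $w_{uv}=0$ for non-edges. Its top eigenvector is $(\sqrt{d_v})$. By Cheeger's inequality its other eigenvalues are at most $1-4\theta$, where $\theta=1/(200\ell^4)$.

Obtain $A$ from $M$ by replacing the top eigenvalue and all negative eigenvalues by zero. Let $a_v$ be the columns of $A^{1/2}$. Then $\sum_va_va_v^{\mathsf T}=A$ has norm at most $1-4\theta$, and
$$\|a_v\|^4=(A_{vv})^2\le(A^2)_{vv}\le(M^2)_{vv}=\sum_u\frac{w_{uv}^2}{d_ud_v}\le\frac1D.$$

For the moment, let $Z$ contain each vertex independently with probability $p=s/|B|$. By the scalar and matrix Chernoff bounds, the inequalities
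$$\sum_{u\in Z}w_{uv}\ge(1-\theta)p\,d_v\quad\text{for all }v\in B,\qquad\Bigl\|\sum_{v\in Z}a_va_v^{\mathsf T}\Bigr\|\le(1-3\theta)p$$
hold except with probability $2n\exp(-\Omega(\theta^2p\sqrt D))=\exp(-\Omega(\ell^6))$. Conditioning on $|Z|=s$, the most likely size, multiplies this probability by at most $n+1$.

Assume these inequalities and let $S\subseteq Z$. For $v\in Z$ put $y_v=1_S(v)-\operatorname{vol}S/\operatorname{vol}Z$ and $g_v=\sqrt{d_v}\,y_v$, and put $g_v=0$ elsewhere. The vector $g$ is orthogonal to the top eigenvector, so
$$g^{\mathsf T}Mg\le g^{\mathsf T}Ag=\Bigl\|\sum_{v\in Z}g_va_v\Bigr\|^2\le(1-3\theta)p\,\|g\|^2.$$
It follows that
$$w(S,Z\setminus S)=\sum_{\{u,v\}\subseteq Z}w_{uv}(y_u-y_v)^2\ge(1-\theta)p\,\|g\|^2-g^{\mathsf T}Mg\ge2\theta p\,\|g\|^2.$$
Finally, $\|g\|^2=\operatorname{vol}S\cdot\operatorname{vol}(Z\setminus S)/\operatorname{vol}Z$ is at least half the smaller of the two volumes, and $\theta p\ge\psi$. ∎

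## 4. Estimating with Two-Sided Error

We shall construct a basic step that makes $\ell^{O(1)}$ queries on average and, while $P$ is inaccurate, deletes weight $\varepsilon/\ell^{O(1)}$ on average. Lemma 3.1 will then bound the number of steps. The idea is to find a partly specified point at which placing one more $1$ can greatly change the mean of $f$. A single batch of random queries measures this effect for many arguments at once, and arguments with different effects cannot be twins.

While analyzing the basic step we fix $H$ and the layers, just after a rebalancing. A quantity is *negligible* if it is $\exp(-\Omega(\ell^2))$, uniformly in $f$, $H$ and the layers. We identify a point with the set of its ones.

A *coloring* is a map $c:[n]\to[\ell]$. Its *cells* are the nonempty sets $B\cap c^{-1}(j)$, where $j\in[\ell]$ and $B$ is a block of layer $j$. The cells partition $[n]$.

A *state* $\sigma$ consists of a coloring, a set $z\subseteq[n]$ of ones already placed, and a number $m_C$ of *loose* ones for each cell $C$. We require $0\le m_C\le|Z_C|$, where $Z_C=C\setminus z$ is the *free set* of $C$. A *completion* of $\sigma$ is a point formed by adding to $z$ exactly $m_C$ elements of each $Z_C$. We use the following notation.

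- $m(\sigma)=\sum_Cm_C$ is the number of loose ones.
- $\mu(\sigma)$ is the mean of $f$ over the completions, and $V(\sigma)=\mu(\sigma)(1-\mu(\sigma))$ is its variance.
- $\sigma+v$, for $v\in Z_C$ with $m_C\ge1$, is the state obtained by placing a loose one at $v$.
- $[c,x]$ is the state with coloring $c$, with $z=\emptyset$, and with $m_C=|x\cap C|$.

A *run* $\sigma_0,\ldots,\sigma_m$ from $\sigma=\sigma_0$, where $m=m(\sigma)$, is obtained by drawing a uniform completion and placing its loose ones in random order. This is a Markov chain that moves from $\sigma$ to $\sigma+v$ with probability $m_C/(m|Z_C|)$ for $v\in Z_C$. The values $\mu(\sigma_i)$ form a martingale. A step that changes $\mu$ by at least $1/2$ is a *jump*, and $J(\sigma)$ denotes the probability that a run from $\sigma$ contains a jump.

Our first lemma says that a run cannot use up its variance too early. It is an instance of a familiar bound for down-up walks (compare [K3]).

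*Lemma 4.1:* If $m=m(\sigma)\ge1$ and $0\le i\le m$, then $\mathbb E\,V(\sigma_i)\ge(1-i/m)V(\sigma)$.

*Proof:* Put $g(v)=\mu(\sigma+v)-\mu(\sigma)$, which has mean zero on each $Z_C$ with $m_C\ge1$. Let $s$ be the mean square change of $\mu$ in the first step, and let $Y$ be the sum of $g$ over the loose ones of a uniform completion. Different cells are independent, and draws without replacement within a cell have non-positive covariance, so $\mathbb EY^2\le ms$. Also
$$\mathbb E[(f-\mu(\sigma))Y]=\sum_{C:\,m_C\ge1}\ \sum_{v\in Z_C}\frac{m_C}{|Z_C|}\,g(v)^2=ms.$$
The Cauchy–Schwarz inequality gives $ms\le V(\sigma)$. Hence $\mathbb E\,V(\sigma_1)=V(\sigma)-s\ge(1-1/m)V(\sigma)$, and the lemma follows by iteration. ∎

Call a state *regular* if the free set of every cell that comes from a large block expands in that block. Let $\beta(\sigma)$ be the probability that a run from $\sigma$ contains an irregular state. The Markov property gives
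$$\mathbb E\,\beta(\sigma_i)\le\beta(\sigma).\tag{1}$$
Call a pair $(c,x)$ *balanced* if, for every large block $B$ of every layer $j$, the numbers of zeros and of ones of $x$ in $B\cap c^{-1}(j)$ both lie between $|B|/(3\ell)$ and $2|B|/(3\ell)$.

*Lemma 4.2:* For uniform independent $c$ and $x$, the probability that $(c,x)$ is unbalanced and the expectation of $\beta([c,x])$ are both at most $e^{-\ell^4}$.

*Proof:* There are at most $n\ell$ blocks, and large blocks have more than $D$ elements. By Chernoff's bound the pair is unbalanced with probability at most $e^{-\ell^5}$.

Given the state $[c,x]$, the point $x$ is a uniform completion of it, so we may generate the run by placing the ones of $x$ itself. Fix $i\le n$ and a large block $B$, and consider the free set of the corresponding cell after $\min(i,|x|)$ steps. Its distribution is invariant under permutations of $B$, so it is uniform given its size. If $(c,x)$ is balanced, that size is at least $|B|/(3\ell)$. Now apply Lemma 3.2 and sum over $i$ and $B$. ∎

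The next procedure converts jumps into deleted weight. It chooses expensive batches with correspondingly small probability. Put $\eta=\ell^{-8}$.

*Probe:*

(0) Given a state $\sigma$, choose $r\in[n]$ with probability $1/(2\ell r)$, and independently choose $\kappa\in\{1,2,4,\ldots,2^\ell\}$ with probability $1/(2\kappa)$. With the probability left over, or if $r>m(\sigma)$, stop.

(1) Follow a run from $\sigma$ to its state $\tau$ with $r$ loose ones. Below, $Z_C$ and $m_C$ refer to $\tau$.

(2) Query $f$ at $\kappa\ell^{18}$ independent uniform completions of $\tau$.

(3) *Treat* each cell with $m_C\ge1$ and $|Z_C|\le\kappa m_C$ as follows. For each $v\in Z_C$, average $f$ over the sampled completions that contain $v$ (taking $0$ if there are none). Delete every edge of $H$ inside $Z_C$ whose ends have averages more than $2\eta$ apart.

*Lemma 4.3:* A probe of $\sigma$ makes $O(\ell^{19})$ queries in expectation, and deletes an edge between twins with negligible probability. The expected weight that it deletes is at least $\ell^{-8}(J(\sigma)-\beta(\sigma))$.

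*Proof:* Each of the $\ell+1$ values of $\kappa$ contributes at most $\ell^{18}/2$ to the expected cost.

Fix $r$, $\kappa$ and $\tau$, and write $\mu=\mu(\tau)$ and $\lambda(v)=\mu(\tau+v)$. A free vertex $v$ of a treated cell lies in each sample with probability at least $1/\kappa$, and the samples containing it are uniform completions of $\tau+v$. By the Chernoff and Hoeffding bounds, except with negligible probability every average is within $\eta$ of the corresponding $\lambda(v)$. Assume this. Twins in the same free set have equal values of $\lambda$, so their edge survives. On the other hand, the ends of every surviving edge in a treated free set have values of $\lambda$ at most $4\eta$ apart.

For a cell with $m_C\ge1$, let $X_C=\{v\in Z_C:|\lambda(v)-\mu|\ge1/2\}$. We claim that if $\tau$ is regular and $C$ is treated, then weight at least $\psi|X_C|/8$ is deleted inside $Z_C$.

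We may assume $X_C\ne\emptyset$. As $\lambda$ has mean $\mu$ on $Z_C$, we then have $|Z_C|\ge2$, so $C$ comes from a large block and $Z_C$ expands. Replacing $f$ by $1-f$ if necessary, assume that at least half of $X_C$ has $\lambda\ge\mu+1/2$. Since $\lambda-\mu\ge-1$ has mean zero, at least $|X_C|/4$ vertices have $\lambda<\mu$. Put
$$U_t=\{v\in Z_C:\lambda(v)\ge t\},\qquad W_t=Z_C\setminus U_t.$$
For $\mu\le t\le\mu+1/2$, both sets have volume at least $\max(1,|X_C|/4)$. If the claim fails, then for each such $t$ the surviving edges between $U_t$ and $W_t$ have weight at least $(\psi/2)\min(\operatorname{vol}U_t,\operatorname{vol}W_t)$.

Suppose that $\operatorname{vol}U_{\mu+1/4}\le\operatorname{vol}W_{\mu+1/4}$. Surviving edges leaving $U_t$ end in $U_{t-4\eta}$, so
$$\operatorname{vol}U_{t-4\eta}\ge(1+\psi/2)\operatorname{vol}U_t\qquad\text{for }\mu+1/4\le t\le\mu+1/2.$$
Iterating from $t=\mu+1/2$ yields a set of volume at least $(1+\psi/2)^{\lfloor1/(16\eta)\rfloor}=\exp(\Omega(\ell^2))$. This is impossible, as no volume exceeds $n^2$. In the opposite case the same argument applies to $W_t$ as $t$ increases from $\mu$ to $\mu+1/4$. The claim follows.

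Now average over $\kappa$. A cell with $m_C\ge1$ is treated with probability at least $m_C/(4|Z_C|)$. The probability that the next step of the run from $\tau$ is a jump is
$$q(\tau)=\sum_{C:\,m_C\ge1}\frac{m_C|X_C|}{r|Z_C|}.$$
So, given $r$ and a regular $\tau$, the expected deleted weight is at least $(1-o(1))\,\psi\,r\,q(\tau)/32$. The factor $r$ cancels against the probability $1/(2\ell r)$ of choosing $r$. The expected deleted weight is therefore at least $(1-o(1))\psi/(64\ell)\ge\ell^{-8}$ times the expected number of jumps made from regular states in a run. That number is at least $J(\sigma)-\beta(\sigma)$. ∎

We next look for states with large $J$. Call $\sigma$ *mixed* if $1/200\le\mu(\sigma)\le199/200$. To *rate* a state, average $f$ over $\ell^2$ independent uniform completions. The rating is *low* if the average is at most $1/100$, *high* if it is at least $99/100$, and *middle* otherwise. Except with negligible probability the average is within $1/200$ of $\mu$. In that case a state rated low has $\mu\le1/50$, one rated high has $\mu\ge49/50$, and one rated middle is mixed.

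To *bisect* a sequence of states, first rate its ends, and fail if both are low or both are high. Otherwise return, by binary search, either a state rated middle or a *gap*, meaning two consecutive states of which one is rated low and the other high. For a sequence of length $O(n^2)$ this takes $O(\ell^3)$ queries.

*Descent:*

(0) Start from a given state $\sigma$.

(1) If $m=m(\sigma)\le1$, return $\sigma$.

(2) Make up to $\ell^2$ independent attempts, each of which draws a run from $\sigma$ and bisects its second half $\sigma_{\lfloor m/2\rfloor},\ldots,\sigma_m$. As soon as an attempt returns a state rated middle, replace $\sigma$ by that state and go to step (1).

(3) If no attempt does so, return $\sigma$.

*Lemma 4.4:* A descent from $\sigma$ makes $O(\ell^6)$ queries and returns a state $\sigma^*$ with $\mathbb E\,\beta(\sigma^*)\le n^{2\ell}\beta(\sigma)$. If $\sigma$ is mixed, then $J(\sigma^*)\ge1/1000$ except with negligible probability.

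*Proof:* Each replacement reduces $m$ to at most $\lceil m/2\rceil$. Thus step (2) is executed at most $\ell$ times, which bounds the cost. Each execution ends at one of at most $\ell^2(n+1)\le n^2$ states lying on $\ell^2$ runs from the current state. Bound $\beta$ at the selected state by its sum over all these states. By (1), each execution multiplies the expectation of $\beta$ by at most $n^2$.

Let $\sigma$ be mixed, so that $V(\sigma)\ge1/250$, and put $i=\lfloor m/2\rfloor$. Given $\sigma_i$, the final value $\mu(\sigma_m)\in\{0,1\}$ differs from $\mu(\sigma_i)$ by at least $1/2$ with probability at least $V(\sigma_i)$. By Lemma 4.1 this event has probability at least $1/500$. For $m=1$ this already gives $J(\sigma)\ge1/500$.

For $m\ge2$, if the event occurs and the ratings are correct, the bisection cannot fail. It returns a gap only if the run contains a jump. So if $J(\sigma)<1/1000$, each attempt returns a middle state with probability at least $1/2000$, and step (3) is reached with negligible probability. The lemma follows because, when the ratings are correct, every replacement is again mixed. ∎

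It remains to find a mixed state, or to make progress without one.

*Two-Sided Estimate, Basic Step:*

(0) Rebalance. Draw $c$, $x$ and $\pi\in G_P$ uniformly and independently. Write $\pi$ as in Lemma 2.1, without reference to $c$ or $x$, and let $x=x_0,x_1,\ldots,x_T=\pi x$ be the successive points.

(1) With probability $1/2$, probe $[c,x]$ and stop.

(2) Join three sequences end to end: the reverse of a run from $[c,x_0]$ that places the ones of $x_0$ in random order; the states $[c,x_0],\ldots,[c,x_T]$; and a run from $[c,x_T]$ that places the ones of $x_T$ in random order. Bisect the result.

(3) If a middle state is returned, descend from it and probe the outcome.

(4) If a gap between $[c,x_i]$ and $[c,x_{i+1}]$ is returned, let $\{u,v\}$ be the edge used at that position. If it is heavy, delete it. Otherwise let $j$ be the first layer with a block containing both $u$ and $v$, and obtain $c'$ from $c$ by giving both vertices color $j$. Descend from $[c',x_i]$ and probe the outcome.

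In all other cases the step does nothing further.

*Lemma 4.5:* The basic step makes $O(\ell^{19})$ queries in expectation, and deletes an edge between twins with negligible probability. If $\Delta(f,\mathcal S_P)\ge\varepsilon\ge1/n$, the expected weight that it deletes is at least $\varepsilon/(5D)$.

*Proof:* The cost follows from Lemmas 4.3 and 4.4. Given $\pi$, each pair $(c,x_i)$ is uniform. So, except with negligible probability, all these pairs are balanced and all ratings are correct. Under these conditions we first show that in step (4) the vertices $u,v$ are not twins, and that $[c',x_i]$, when it is defined, is mixed.

Name the two points $y$ and $y'=y^{uv}$ so that $\mu([c,y])\le1/50$ and $\mu([c,y'])\ge49/50$. These states differ, so $y_u\ne y_v$, and $u$ and $v$ lie in different cells. Let $F$ consist of the completions of $[c,y]$ that agree with $y$ at $u$ and $v$, and define $F'$ likewise from $y'$. Exchanging $u$ and $v$ maps $F$ onto $F'$.

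By balance, every cell is either a single vertex or has each value on at least a third of its vertices. Hence $F$ and $F'$ each make up at least $1/9$ of the completions of their states. The mean of $f$ is therefore at most $9/50$ on $F$ and at least $41/50$ on $F'$, and $u,v$ are not twins. With Lemma 4.3, this proves the assertion about twins.

Under $c'$ the vertices $u,v$ share a cell, so $[c',y]=[c',y']$. No other vertex has changed its cell. Thus $F$ and $F'$ are exactly the sets of completions of this state with the two unequal patterns on $u,v$. The cell of $u,v$ comes from a large block and has gained at most two vertices, so each value occupies at least a quarter of it. Each pattern therefore has probability at least $3/16$. It follows that $f$ takes each value on at least a fraction $(3/16)(41/50)$ of the completions, and the state is mixed.

Next we check that adaptive selection does not spoil regularity. A descent starts either at one of the at most $n^2+2n+1$ states of the sequence in step (2), or at one of at most $n^2$ recolored states. By Lemma 4.2 and (1), each state of the first kind has $\mathbb E\beta\le e^{-\ell^4}$. Given $\pi$ and $i$, the coloring $c'$ is uniform apart from two prescribed values, so each state of the second kind has $\mathbb E\beta\le\ell^2e^{-\ell^4}$. Let $\sigma^*$ be the outcome of the descent, and count $\beta(\sigma^*)$ as zero if there is no descent. Summing over the possible starts and applying Lemma 4.4 gives
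$$\mathbb E\,\beta(\sigma^*)\le n^{2\ell+3}e^{-\ell^4},\tag{2}$$
which is negligible.

Finally, let $\bar J=\mathbb E\,J([c,x])$. If $\bar J\ge\varepsilon/4$, then by Lemmas 4.2 and 4.3, step (1) alone deletes expected weight at least $\frac12\ell^{-8}(\varepsilon/4-e^{-\ell^4})\ge\varepsilon/(5D)$.

Suppose instead that $\bar J<\varepsilon/4$. The ends of the sequence in step (2) have means $f(x)$ and $f(\pi x)$. By Lemma 2.1 these differ with probability at least $\varepsilon$, and then the bisection does not fail. With correct ratings, it returns a gap inside one of the two runs only if that run contains a jump. This has probability at most $2\bar J<\varepsilon/2$.

Step (2) is reached with probability $1/2$. So with probability at least $\varepsilon/4$, less a negligible amount, the basic step either deletes a heavy edge or descends from a mixed state. By Lemmas 4.3 and 4.4 and inequality (2), the expected deleted weight is at least
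$$\frac\varepsilon4\,\min\left(\frac1D,\frac{\ell^{-8}}{1000}\right)=\frac{\varepsilon}{4D},$$
less a negligible amount. Since $\varepsilon\ge1/n$, this is at least $\varepsilon/(5D)$. ∎

*Two-Sided Estimate:*

(0) If $\varepsilon<1/n$, or if $n$ is below the absolute constant required above, use the one-sided estimate with $\delta=1/3$.

(1) Otherwise initialize $H$ and the layers, and perform the basic step $K=\lceil150\,n\ell^2D/\varepsilon\rceil$ times.

(2) Output $P$.

In case (0), Theorem 2.3 gives the bound $O(n/\varepsilon)$. Otherwise $K$ is polynomial in $n$, so the output is unsafe with negligible probability. By Lemmas 3.1 and 4.5, the expected number of basic steps begun with an inaccurate $P$ is at most $3n\ell^2\cdot5D/\varepsilon\le K/10$. If the output is inaccurate, all $K$ steps were of this kind, and this has probability at most $1/10$.

The expected number of queries is $O(K\ell^{19})$. To obtain a worst-case bound, halt when ten times this number has been reached. This adds at most $1/10$ to the probability of error, leaving it below $1/3$. Our main result is thus established.

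*Theorem 4.6:* For $n\ge2$ and $0<\varepsilon<1$, the symmetry partition has a two-sided estimate that makes $O((n/\varepsilon)\log^{51}n)$ queries.

## 5. Bounding the Cost from Below

Let $n$ be large and let $2^{-n/3}\le\varepsilon\le1/16$. Both lower bounds use addressing functions. Let $m$ be the largest power of two not exceeding $n/2$, and let $R\le1/(16\varepsilon)$ be a power of two. Use $m$ arguments as *data* $y_1,\ldots,y_m$, and $\log_2(mR)$ others as an *address* $(i,r)\in[m]\times[R]$. The restriction on $\varepsilon$ leaves room for these, and any remaining arguments are ignored.

Some indices $i$ are *active*, and each active index has a number $r_i\in[R]$. The value of $f$ is $y_i$ if the address is $(i,r_i)$ with $i$ active, and is $0$ otherwise.

Suppose that a partition $P$ puts an active $y_i$ in the same class as another data argument. Then every member of $\mathcal S_P$ differs from $f$ on at least a quarter of the points with address $(i,r_i)$. If there are $a$ such active arguments, it follows that
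$$\Delta(f,\mathcal S_P)\ge\frac a{4mR}.\tag{3}$$

First consider a one-sided estimate with $\delta\le1/3$. Take $R=1$, with every index active. Fix a transcript of queries and answers, together with an accurate output, that occurs with positive probability. By (3), the output places at least $m/2$ data arguments in distinct classes.

Every pair of these arguments must have a witness among the queried points. Otherwise the answers would extend to a function in which the pair are twins, and on that function the estimate would give an unsafe output with positive probability.

Choose one witness for each pair, and regard it as an edge joining two queried points. The two points of a witness for $\{y_i,y_j\}$ share an address, which is $(i,1)$ or $(j,1)$. The chosen edges at address $(i,1)$ have differences $e_i+e_j$ with distinct $j$, where $e_j$ is the unit vector of $y_j$. These vectors are linearly independent modulo $2$, so the edges contain no cycle. All the chosen edges thus form a forest, and more than $\binom{m/2}2=\Omega(n^2)$ points were queried.

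Now consider a two-sided estimate. Take $R$ as large as permitted, so that $R>1/(32\varepsilon)$. By (3), an accurate output has $a<m/4$. Independently for each index, make it active with probability $1/2$ and choose $r_i$ uniformly. Call a query a *hit* on $i$ if its address is $(i,r_i)$ with $i$ active. Tell the algorithm whether each query is a hit; this information determines the answer.

Suppose that $s$ distinct addresses $(i,\cdot)$ have been tried without a hit. Then a new one is a hit with conditional probability $1/(2R-s)\le1/R$, and $i$ is inactive with conditional probability $R/(2R-s)\ge1/2$. Different indices remain independent given the transcript.

Assume that at most $mR/100$ queries are made. The expected number of indices hit is at most $m/100$. So with probability at least $9/10-o(1)$, fewer than $m/10$ indices are hit and at least $2m/5$ are active. Call this event $E$. Among the data arguments not hit, take a maximal family of disjoint pairs separated by the output.

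- If the family has fewer than ten pairs, one class contains all but at most 18 of the data arguments not hit. On $E$ this gives $a\ge3m/10-18\ge m/4$, so the output is inaccurate.
- If it has at least ten pairs, then, given the transcript and the output, each pair is independently a pair of inactive arguments with probability at least $1/4$. Inactive arguments are twins, so the output is safe with probability at most $(3/4)^{10}<1/10$.

The probability of success is at most $1/5+o(1)$, a contradiction. Hence $\Omega(mR)=\Omega(n/\varepsilon)$ queries are needed. A one-sided estimate with $\delta\le1/3$ is in particular a two-sided estimate, so we may combine the two arguments.

*Theorem 5.1:* Let $n$ be sufficiently large and $2^{-n/3}\le\varepsilon\le1/16$. In the worst case, every two-sided estimate of the symmetry partition makes $\Omega(n/\varepsilon)$ queries, and every one-sided estimate with $\delta\le1/3$ makes $\Omega(n^2+n/\varepsilon)$ queries.

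## 6. Testing the Number of Classes

A *two-sided test* for a property accepts functions that have it, and rejects functions at distance at least $\varepsilon$ from it, in each case with probability at least $2/3$.

Let $\mathcal U$ be any family of partitions that is closed under merging classes. To test whether $\Pi(f)\in\mathcal U$, compute an estimate $P$ and accept if $P\in\mathcal U$. If $\Pi(f)\in\mathcal U$, then every safe $P$ belongs to $\mathcal U$. Conversely, if $P\in\mathcal U$ is accurate, then $f$ is at distance less than $\varepsilon$ from some $g\in\mathcal S_P$, and $\Pi(g)\in\mathcal U$. So Theorem 4.6 yields a two-sided test for every such property, and Theorem 2.3 yields a test that never rejects a function having the property.

Having at most $k$ classes is a property of this kind. We show, by the method of [B1], that nearly linear cost is the best possible for it when $2\le k\le n/2$. We use the theorem that two parties holding $A,B\subseteq[m]$ must exchange $\Omega(m)$ bits to decide with probability $2/3$ whether $A\cap B=\emptyset$, even with shared randomness [K1].

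Put $m=n-k-2$, and name the arguments $x_1,\ldots,x_{m+4},y_1,\ldots,y_{k-2}$. Let $a_i=1_A(i)+1_B(i)$ for $i\le m$, let $a_{m+1}=0$, and let $a_{m+2}=a_{m+3}=a_{m+4}=1$. Define $f=g(x)\oplus h(y)$, where $g(x)=1$ exactly when $\sum_ia_ix_i\equiv0\pmod3$, and
$$h(y)=y_1\oplus y_1y_2\oplus y_2y_3\oplus\cdots\oplus y_{k-3}y_{k-2}.$$
(For $k=2$ take $h=0$.) The parties can answer a query by exchanging two residues modulo $3$. If $A$ and $B$ are disjoint, every $a_i$ is $0$ or $1$, and $f$ has at most $k$ classes.

Suppose instead that $i\in A\cap B$. Consider the $k+1$ arguments $x_{m+1},x_{m+2},x_i,y_1,\ldots,y_{k-2}$, of which the first three have coefficients $0,1,2$. We claim that exchanging any two of them changes $f$ on at least $1/16$ of the points. Because of $x_{m+3}$ and $x_{m+4}$, the part of $\sum_ja_jx_j$ not involving the exchanged arguments takes each residue with probability at least $1/4$. There are three cases.

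- Two $x$-arguments have different values with probability $1/2$. Exchanging them then changes $g$ for two of the three residues.
- For two $y$-arguments, the change in $h$ is a polynomial of degree at most two modulo $2$. It is nonzero, since a path with a marked end has no nontrivial automorphism. It therefore equals $1$ on at least a quarter of the points.
- An $x$-argument and a $y$-argument have different values with probability $1/2$, and the exchange then complements both. The change in $h$ is a nonzero affine function of the other $y$-arguments, so it equals $1$ with probability at least $1/2$. Independently, $g$ is unchanged with probability at least $1/4$.

A function with at most $k$ classes is invariant under one of these exchanges, so its distance from $f$ is at least $1/32$. A test with $q$ queries and $\varepsilon\le1/32$ thus decides disjointness with $O(q)$ bits, whence $q=\Omega(n)$. Our final theorem records both bounds.

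*Theorem 6.1:* For every $n\ge2$, $k\ge1$ and $0<\varepsilon<1$, the property of having at most $k$ classes of twins has a two-sided test that makes $O((n/\varepsilon)\log^{51}n)$ queries. For sufficiently large $n$, if $2\le k\le n/2$ and $\varepsilon\le1/32$, every two-sided test for this property makes $\Omega(n)$ queries.

## 7. References

[A] S. Arora, E. Hazan and S. Kale, "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications", *Theory of Computing*, 8 (2012) 121–164.

[B1] E. Blais, J. Brody and K. Matulef, "Property Testing Lower Bounds via Communication Complexity", *Computational Complexity*, 21 (2012) 311–358.

[B2] E. Blais, A. Weinstein and Y. Yoshida, "Partially Symmetric Functions Are Efficiently Isomorphism-Testable", arXiv:1112.5741 (2011).

[C] S. Chakraborty, E. Fischer, D. García-Soriano and A. Matsliah, "Junto-Symmetric Functions, Hypergraph Isomorphism and Crunching", *Proc. IEEE Conf. on Computational Complexity*, 27 (2012).

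[G] O. Goldreich, S. Goldwasser and D. Ron, "Property Testing and Its Connection to Learning and Approximation", *J. ACM*, 45 (1998) 653–750.

[K1] B. Kalyanasundaram and G. Schnitger, "The Probabilistic Communication Complexity of Set Intersection", *SIAM J. Discrete Math.*, 5 (1992) 545–557.

[K2] R. Kannan, S. Vempala and A. Vetta, "On Clusterings: Good, Bad and Spectral", *J. ACM*, 51 (2004) 497–515.

[K3] T. Kaufman and I. Oppenheim, "High Order Random Walks: Beyond Spectral Gap", *Combinatorica*, 40 (2020) 245–281.

[K4] N. Kettle and A. King, "An Anytime Symmetry Detection Algorithm for ROBDDs", *Proc. Asia and South Pacific Design Automation Conf.* (2006).

[K5] T. Kővári, V. T. Sós and P. Turán, "On a Problem of K. Zarankiewicz", *Colloq. Math.*, 3 (1954) 50–57.

[L] T. Leighton and S. Rao, "Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms", *J. ACM*, 46 (1999) 787–832.

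[M] K. Majewski and N. Pippenger, "Attribute Estimation and Testing Quasi-Symmetry", arXiv:0708.2105 (2007).

[S] A. Sinclair and M. Jerrum, "Approximate Counting, Uniform Generation and Rapidly Mixing Markov Chains", *Information and Computation*, 82 (1989) 93–133.

[T] J. A. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices", *Found. Comput. Math.*, 12 (2012) 389–434.

[Z] J. S. Zhang, A. Mishchenko, R. Brayton and M. Chrzanowska-Jeske, "Symmetry Detection for Large Boolean Functions Using Circuit Representation, Simulation, and Satisfiability", *Proc. Design Automation Conf.*, 43 (2006).
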